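\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{introthm}{Theorem}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\tT}{\widetilde\Theta}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}
\title{Tight quantum query bounds for\\ barrier gradients and Lewis weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
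We determine, up to polylogarithmic factors, the number of row queries needed for one step of the quantum interior point method of Apers and Gribling. Consider a linear program with $d$ variables and $n\geq 6d$ constraints, with barriers normalized as in their work. Estimating the gradient to small constant error in the inverse local norm takes $\tT(\min\{n,\sqrt n\,d\})$ queries for the logarithmic barrier. It takes $\tT(\min\{n,\sqrt n\,d^{3/4}\})$ queries for the volumetric barrier, the hybrid barrier, and the $\ell_p$-Lewis weight barrier with $2\le p\le\polylog(n)$. The lower bounds rule out the $\tO(\sqrt{nd})$ cost per step that they left open. Their upper bound for the Lewis weight barrier was $\tO(\sqrt n\,d^{9/2})$.

To match the lower bound we compute multiplicative $\eps$-approximations of Lewis weights with $\tO(\sqrt{nd}/\eps)$ row queries, for the same range of $p$. This is optimal for constant $\eps$. The algorithm gives sampled rows \emph{complex} weights, chosen so that the sampling noise stays almost unbiased under a nonlinear fixed-point iteration.
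\end{abstract}

\section{Introduction}

We study quantum algorithms for linear programs (LPs)
\[
\min_x\ c^Tx\quad\text{s.t.}\quad Ax\geq b,
\]
where $A\in\R^{n\times d}$ has full column rank and many more rows than columns. Apers and Gribling~\cite{AG} gave a quantum interior point method (IPM) that solves such programs with $\tO(\sqrt n\,d^5)$ queries to the constraints. Each iteration approximates the Hessian and the gradient of a barrier function. For the simpler barriers their Hessians cost only $\tO(\sqrt{nd})$ queries, but gradients and Lewis weights cost considerably more. Their first two open questions concern these costs, and they raise the possibility of a complete Newton step in $\tO(\sqrt{nd})$ queries.

We show that this is impossible for every barrier they consider, and we determine the true cost.

\subsection{Barriers and Newton steps}

Fix an explicitly given point $x$ with $Ax>b$, and let $A_x=\Diag(Ax-b)^{-1}A$. We consider the following barriers.
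\begin{itemize}
\item The \emph{logarithmic barrier} is $F(x)=-\sum_i\log (Ax-b)_i$.
\item The \emph{$\ell_p$-Lewis weight barrier}~\cite{LS} is $\psi_p(x)=\frac12\log\det(A_x^TW^{1-2/p}A_x)$, where $p\ge2$ and $W=\Diag(w)$ holds the $\ell_p$-Lewis weights of $A_x$. The case $p=2$ is the \emph{volumetric barrier}~\cite{Vai}, and then $w$ is the vector $\sigma$ of leverage scores.
\item The \emph{hybrid barrier} is $\psi_2+\rho F$ with $\rho=(d-1)/(n-1)$, see~\cite{Ans}.
\end{itemize}
Put $\mu=\mathbf 1$, $\mu=w$ and $\mu=\sigma+\rho\mathbf 1$ respectively, and define
\[
g(x)=-A_x^T\mu,\qquad \wt H(x)=A_x^T\Diag(\mu)A_x .
\]
Then $g(x)$ is the gradient, and the Hessian lies between $\wt H(x)$ and $(1+p)\wt H(x)$~\cite{LS}. Here we set $p=0$ for the logarithmic barrier and $p=2$ for the hybrid barrier.

An approximate Newton step in the sense of~\cite{AG} is $-Q^{-1}\tilde g$, where $Q$ spectrally approximates $\wt H(x)$ and
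\begin{equation}\label{eq:task}
\|\tilde g-g(x)\|_{\wt H(x)^{-1}}\leq\zeta .
\end{equation}
We call such a $\tilde g$ a \emph{$\zeta$-approximate gradient}. Using the true Hessian in~\eqref{eq:task} changes $\zeta$ by at most a factor $\sqrt{1+p}$. Throughout, $\tO$ and $\tT$ hide factors polynomial in $p$, $\log n$ and the logarithm of the inverse precision. The IPM uses $p=\polylog(n)$.

\subsection{Quantum algorithms}

\paragraph{Lewis weights.}
Lewis weights solve a fixed-point equation. For $p<4$ a suitable iteration contracts entrywise relative errors~\cite{CP}, so coarse spectral approximations suffice. For larger $p$ the available error analyses pass through a Euclidean norm and lose a factor $\sqrt d$~\cite{FLPS,Pad}. We avoid this loss.

\begin{introthm}[Informal version of Theorem~\ref{thm:lewis}]
For any $p\geq2$, after $\tO(\sqrt{nd}/\eps)$ row queries, a quantum algorithm can return a $(1\pm\eps)$-approximation of any $\ell_p$-Lewis weight using one further row query.
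\end{introthm}

The obstacle is bias. A sample of $\tO(d)$ rows gives an unbiased estimate of one step of the iteration. Later steps are nonlinear, and they turn the variance of this estimate into systematic error. We combine $k$ independent estimates with complex coefficients satisfying
\[
\textstyle\sum_l c_l=1,\qquad \sum_l c_l^2=\dots=\sum_l c_l^k=0 .
\]
Every homogeneous polynomial of degree $1,\dots,k$ in the resulting noise has mean zero. The iteration is holomorphic, so a logarithmic $k$ removes essentially all the bias.

\paragraph{Gradients.}
Substituting $\eps$-approximate weights into $g(x)$ can cause an error of $\eps\sqrt d$. We add a first-order correction that reduces this to $\tO(\eps^2\sqrt d)$. Precision $\eps\approx d^{-1/4}$ then suffices, at a cost of $\tO(\sqrt n\,d^{3/4})$ queries. The corrected gradient is a sum of $n$ vectors, which we estimate at the same cost.

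\subsection{Main result and discussion}

\begin{theorem}[Complexity of barrier gradients]\label{thm:main}
Let $n\geq6d$ and $0<\zeta\leq\sqrt d/10$. The bounded-error quantum row query complexity of computing a $\zeta$-approximate gradient is
\[
\begin{array}{ll}
\tT\big(\min\{n,\ \sqrt n\,d/\zeta\}\big)&\text{for the logarithmic barrier,}\\[3pt]
\tT\big(\min\{n,\ \sqrt n\,d^{3/4}/\sqrt\zeta\}\big)&\text{for the volumetric, hybrid and Lewis weight barriers.}
\end{array}
\]
The lower bounds hold with absolute constants, uniformly in $p$.
\end{theorem}

The upper bound for the logarithmic barrier is from~\cite{AG}. Table~\ref{tab} compares all bounds with earlier work.

\begin{table}[ht]
\centering
\begin{tabular}{l|c|c|c}
Task&\cite{AG}&\cite{AG} with \cite{Pad}&Tight bound\\\hline
Logarithmic gradient&$\sqrt n\,d$&&$\sqrt n\,d$\\
Volumetric or hybrid gradient&$\sqrt n\,d$&&$\sqrt n\,d^{3/4}$\\
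Lewis weight gradient&$\sqrt n\,d^{9/2}$&$\sqrt n\,d^{3/2}$&$\sqrt n\,d^{3/4}$\\
Lewis weights and $\wt H(x)$&$\sqrt n\,d^{7/2}$&$\sqrt n\,d$&$\sqrt{nd}$
\end{tabular}
\caption{Row queries at small constant precision, for $n\geq d^2$ and $p\le\polylog(n)$, up to polylogarithmic factors. The middle column is explained in Section~\ref{sec:related}.}\label{tab}
\end{table}

\paragraph{Scope of the lower bound.}
The obstruction does not depend on estimating gradients explicitly: it also applies to finding any point near the center of the barrier (Proposition~\ref{prop:center}). Our basic instances repeat constraints, but the exponent $3/4$ also appears for the universal barrier, which depends only on the feasible region (Proposition~\ref{prop:universal}). None of these results is a lower bound on solving LPs. In particular, they do not refute the conjecture in~\cite{AG} that $\tO(\sqrt{nd})$ queries suffice for that task.

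\paragraph{Consequence for the IPM.}
The Lewis weight IPM takes $\tO(\sqrt d)$ steps. With our subroutines its query complexity drops from $\tO(\sqrt n\,d^5)$ to $\tO(\sqrt n\,d^{5/4})$. This is still above the $\tO(\sqrt n\,d)$ cutting plane benchmark of~\cite[Appendix~A]{AG}. By Theorem~\ref{thm:main}, a better worst-case bound for a single step cannot close the gap.

\paragraph{Normalization.}
Multiplying a barrier by $\lambda\ge1$ amounts to replacing $\zeta$ by $\zeta/\sqrt\lambda$, so the theorem also covers rescaled barriers. The Lewis weight IPM uses $\lambda=\polylog(n)$. For the hybrid barrier with its usual self-concordant scaling $\lambda=\Theta(\sqrt{n/d})$, small constant error costs $\tT(\min\{n,(nd)^{5/8}\})$ queries.

\paragraph{Open questions.}
We do not determine the optimal dependence on $\eps$ for Lewis weights, and our dependence on $p$ is a large polynomial. We also leave open the optimal time complexity of gradient estimation.

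\subsection{Related work}\label{sec:related}

\paragraph{Lewis weights.}
High-precision algorithms for $p\geq4$ are due to Fazel, Lee, Padmanabhan and Sidford~\cite{FLPS}, Gribling, Sidford and Zhang~\cite{GSZ}, and Padmanabhan~\cite{Pad}. The last uses $\tO(1)$ leverage score computations of relative accuracy $O(\eps/(p^2\sqrt d))$~\cite[Theorem~1.5]{Pad}. Implemented as in~\cite[Section~4]{AG}, this gives $\tO(\sqrt n\,d/\eps)$ row queries. It is the best bound for general $p$ that we know how to derive from earlier work, and it yields the middle column of Table~\ref{tab}. Our noiseless iteration is mirror descent on a standard convex program, in the spirit of~\cite{GSZ}. What is new is the sampling scheme and its analysis.

\paragraph{Bias correction.}
Cancelling noise with imaginary noise is a known device in statistics~\cite{SC}, and complex numbers with vanishing power sums are used in approximation theory~\cite{Dan}. Kyng and Sachdeva~\cite{KS} analyze a sampling algorithm through a stopped matrix martingale, as we do. Our gradient correction is a one-step estimator in the statistical sense.

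\paragraph{Quantum summation and linear programming.}
We use the multivariate mean estimator of Cornelissen, Hamoudi and Jerbi~\cite{CHJ}. Removing the largest terms by search before estimating or sampling appears in~\cite{HN,Ham}. Our lower bounds apply the adversary method~\cite{Amb} to many copies of a counting problem. The case of one copy goes back to Nayak and Wu~\cite{NW}, and~\cite{CHJ} also derive lower bounds from approximate recovery of a string. For quantum LP algorithms based on Clarkson's method, see~\cite{OV}.

\section{Preliminaries}

\paragraph{Model.}
We use the model of~\cite{AG}. A row query returns one constraint and can be made in superposition. A row query to $A_x$ costs one such query. Arithmetic is exact, and time bounds assume QRAM. ``With high probability'' means with probability $1-n^{-C}$ for any desired constant $C$.

\paragraph{Notation.}
For a vector, $\|y\|_H=\sqrt{y^THy}$. For complex matrices, $\|X\|$ is the operator norm, $\|X\|_F$ is the Frobenius norm, and $\langle Y,X\rangle=\Tr(Y^*X)$. \emph{Symmetric} always means $X^T=X$. Zero rows have Lewis weight zero and are omitted from sums.

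\paragraph{Tools.}
The algorithms below succeed with high probability.
\begin{enumerate}
\item[(T1)] \emph{Search.} All $K$ marked items in a list of length $N\le\poly(n)$ can be found with $\tO(\sqrt{N(K+1)})$ queries. Given query access to probabilities $\pi_i$, a set containing each $i\in[n]$ independently with probability $\pi_i$ can be sampled with $\tO(\sqrt{n(1+\sum_i\pi_i)})$ queries~\cite[Claim~3]{AdW}.
\item[(T2)] \emph{Spectral approximation}~\cite[Theorem~3.1]{AG}. A $(1\pm\eps)$-spectral approximation of $A^TA$ can be computed with $\tO(\sqrt{nd}/\eps)$ row queries, in time $\tO(r\sqrt{nd}/\eps+d^\omega)$. Here $r$ is the row sparsity and $\omega$ is the matrix multiplication exponent.
\item[(T3)] \emph{Mean estimation}~\cite[Theorem~3.5]{CHJ}. The mean of a random vector $Y\in\R^d$ with $\E\|Y\|^2\leq V$ can be estimated to Euclidean error $\zeta$ from $\tO(d+\sqrt{dV}/\zeta)$ quantum samples.
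\end{enumerate}
We also use the matrix Freedman inequality~\cite[Corollary~1.3]{Tro}. Let $\xi_1,\xi_2,\dots$ be martingale differences in $\C^{m\times m}$ with $\|\xi_j\|\leq B$. Suppose that $\sum_j\E_{j-1}[\xi_j^*\xi_j]$ and $\sum_j\E_{j-1}[\xi_j\xi_j^*]$ always have norm at most $V$. Then
\begin{equation}\label{eq:freedman}
\Pr\Big[\exists J:\ \Big\|\sum_{j\leq J}\xi_j\Big\|\geq u\Big]\leq 2m\exp\Big(\frac{-u^2/2}{V+Bu/3}\Big).
\end{equation}

\begin{lemma}\label{lem:basic}
Let $u_i\in\R^d$ be unit vectors and let $v_i\geq0$ satisfy $\sum_iv_iu_iu_i^T\preceq\Lambda I$. For $z\in\C^n$ and $X\in\C^{d\times d}$ put
\[
R(z)=\sum_iv_iz_i\,u_iu_i^T,\qquad \Phi(X)=\sum_iv_i(u_i^TXu_i)\,u_iu_i^T .
\]
\begin{enumerate}
\item[(a)] $R(z)^*R(z)\preceq\Lambda R(|z|^2)$. In particular, $\|R(z)\|_F^2\leq\Lambda\sum_iv_i|z_i|^2$.
\item[(b)] $\sum_iv_i|u_i^TXu_i|^2\leq\sum_iv_i\|Xu_i\|^2\leq\Lambda\|X\|_F^2$.
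\item[(c)] $\Phi$ is self-adjoint, with spectrum in $[0,\Lambda]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $U$ have rows $\sqrt{v_i}u_i^T$. Then $R(z)=U^T\Diag(z)U$ and $UU^T\preceq\Lambda I$, which gives (a). The middle sum in (b) equals $\Tr(XU^TUX^*)$. The first sum in (b) equals $\langle X,\Phi(X)\rangle$, which gives (c).
\end{proof}

\section{Quantum algorithm for Lewis weights}

In this section $A\in\R^{n\times d}$ is any matrix of full column rank, with rows $a_i^T$. Fix $p\geq2$, let $q=p/2-1$, and define
\[
G(M)=\sum_i(a_i^TM^{-1}a_i)^q\,a_ia_i^T .
\]
The $\ell_p$-Lewis weights $w$ and the \emph{Lewis matrix} $M_*=A^TW^{1-2/p}A$ are characterized by
\[
G(M_*)=M_*,\qquad w_i=(a_i^TM_*^{-1}a_i)^{q+1}.
\]
The $w_i$ are the leverage scores of $W^{1/2-1/p}A$, so they are at most $1$.

\begin{theorem}[Quantum Lewis weights]\label{thm:lewis}
Let $A$ have row sparsity $r$, and let $p\ge2$ and $0<\eps\leq1$. There is a quantum algorithm that, with high probability, returns a matrix $M\succ0$ with
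\[
(1-\eps)M_*\preceq M\preceq(1+\eps)M_*\quad\text{and}\quad (a_i^TM^{-1}a_i)^{p/2}=(1\pm\eps)w_i\ \text{ for all }i.
\]
It makes $\tO(\sqrt{nd}/\eps)$ row queries and takes time $\tO(r^2\sqrt{nd}/\eps+d^\omega)$.
\end{theorem}

It suffices to prove the first guarantee with error $O(\eps)$, and then to divide $\eps$ by $O(p)$.

We often work in the \emph{frame} of a real matrix $M\succ0$. This means replacing each $a_i$ by $M^{-1/2}a_i$ and each matrix $Z$ by $M^{-1/2}ZM^{-1/2}$, so that $M$ becomes $I$. In this frame put $u_i=a_i/\|a_i\|$ and $v_i=\|a_i\|^p$. Then
\begin{equation}\label{eq:frame}
G(Z)=\sum_iv_i\,(u_i^TZ^{-1}u_i)^q\,u_iu_i^T .
\end{equation}
We write $\|X\|_M$ and $\|X\|_{M,F}$ for the operator and Frobenius norms in this frame. With the principal branch of the power, $G$ is holomorphic on the complex symmetric matrices with $\|Z-M\|_M<1/2$. This extension does not depend on the frame.

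\subsection{The noiseless iteration}

By (T2) we can compute $M_0$ with $A^TA\preceq M_0\preceq3A^TA$. Fix such an $M_0$ and define
\[
\gamma=\frac1{16p^2},\qquad \Gamma(M)=(1-\gamma)M+\gamma G(M),\qquad M_{t+1}=\Gamma(M_t),\qquad T=\Big\lceil\frac2\gamma\log\frac{12nd}{\eps^2}\Big\rceil .
\]

\begin{lemma}\label{lem:exact}
We have $G(M_t)\preceq pM_t$ for all $t$, and $\|M_T-M_*\|_{M_*}\leq\eps$.
\end{lemma}
\begin{proof}
Since $a_i^TM_0^{-1}a_i\leq1$, we have $G(M_0)\preceq A^TA\preceq M_0$. Suppose that $G(M_t)\preceq pM_t$. From $M_{t+1}\succeq(1-\gamma)M_t$ and $(1-\gamma)^{-q}\leq1+2q\gamma$ we get
\[
G(M_{t+1})\preceq(1-\gamma)^{-q}G(M_t)\preceq(1-\gamma+\gamma p)\,G(M_t)\preceq pM_{t+1}.
\]

For convergence, consider the convex function
\[
P(Q)=\frac1{q+1}\sum_i(a_i^TQa_i)^{q+1}-\log\det Q .
\]
Its gradient is $G(Q^{-1})-Q^{-1}$, so $Q_*=M_*^{-1}$ minimizes it. Let $\mathcal D_t=\sum_\lambda(\lambda-\log\lambda-1)$, summed over the eigenvalues $\lambda$ of $Q_*M_t$. Write $M=M_t$ and
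\[
Y=M^{-1/2}G(M)M^{-1/2}-I,\qquad \mathcal E=\langle G(M)-M,\ M^{-1}-Q_*\rangle .
\]
Then $\|Y\|\leq p$. Using $\log(1+y)\geq y-y^2$ for $|y|\le1/2$,
\begin{equation}\label{eq:descent}
\mathcal D_{t+1}-\mathcal D_t=\gamma\langle G(M)-M,Q_*\rangle-\log\det(I+\gamma Y)\leq-\gamma\mathcal E+\gamma^2\|Y\|_F^2 .
\end{equation}
We bound $\mathcal E$ from below in two ways. The first term of $P$ is convex, so $\langle G(M)-M_*,M^{-1}-Q_*\rangle\geq0$. Hence
\[
\mathcal E\geq\langle M_*-M,\ M^{-1}-Q_*\rangle=\sum_\lambda(\lambda+\lambda^{-1}-2)\geq\mathcal D_t .
\]
Next, work in the frame of $M$ and let $\varphi(s)=P(I-sY)$ for $0\leq s\leq s_0=1/(4p^2)$. Then $\varphi'(0)=-\|Y\|_F^2$. Since $\|sY\|\leq1/(4p)$, Lemma~\ref{lem:basic}(b) with $\Lambda=p$ gives
\[
\varphi''(s)\leq2q\sum_iv_i(u_i^TYu_i)^2+2\|Y\|_F^2\leq p^2\|Y\|_F^2 .
\]
By convexity, $\mathcal E\geq\varphi(0)-\min P\geq\varphi(0)-\varphi(s_0)\geq\|Y\|_F^2/(8p^2)$. Substituting both bounds into~\eqref{eq:descent} gives $\mathcal D_{t+1}\leq\mathcal D_t-\gamma\mathcal E/2\leq(1-\gamma/2)\mathcal D_t$.

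Finally, $w_i\leq1$ implies $M_*\preceq A^TA\preceq nM_*$. Thus $\mathcal D_0\leq3nd$ and $\mathcal D_T\leq\eps^2/4$. This forces $|\lambda-1|\leq\eps$ for every eigenvalue of $Q_*M_T$.
\end{proof}

\subsection{Propagation of a small perturbation}

For a random complex symmetric matrix $D$, define the norms
\[
\alpha(D)=\sup_{\|Y\|_F\leq1}\big(\E|\langle Y,D\rangle|^2\big)^{1/2},\qquad
\beta(D)=\|\E D^*D\|^{1/2}=\sup_{\|y\|\leq1}\big(\E\|Dy\|^2\big)^{1/2}.
\]
By symmetry $DD^*$ is the complex conjugate of $D^*D$, so $\beta$ controls both variances in~\eqref{eq:freedman}. We track $\alpha$ as well, because a linear contraction of the Frobenius norm cannot increase $\alpha$, although it can increase $\beta$.

\begin{lemma}[One step]\label{lem:step}
There is an absolute constant $C_1\geq1$ with the following property. Let $\tau\leq1/(16p)$ and $\theta=C_1p\tau$. Let $Z$ be a fixed and $D$ a random complex symmetric matrix, with $\|Z-M_t\|_{M_t}\leq\tau/2$ and $\|D\|_{M_t,F}\leq\tau/2$. Put $D'=\Gamma(Z+D)-\Gamma(Z)$. Measuring $D$ in the frame of $M_t$ and $D'$ in the frame of $M_{t+1}$,
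\begin{align*}
\|D'\|_F&\leq(1+\theta)\|D\|_F,\\
\alpha(D')&\leq(1+\theta)\alpha(D)+\theta\beta(D),\\
\beta(D')&\leq(1+\theta)\beta(D)+C_1\alpha(D).
\end{align*}
\end{lemma}
\begin{proof}
We first measure everything in the frame of $M_t$, where Lemma~\ref{lem:basic} applies with $\Lambda=p$. Let $\hat D=Z^{-1}DZ^{-1}$. Each of the three norms of $\hat D$ is at most twice that of $D$, and $\|\hat D-D\|_F=O(\tau)\|D\|_F$. The resolvent identity gives
\[
u_i^T(Z+D)^{-1}u_i-u_i^TZ^{-1}u_i=-u_i^T\hat Du_i+(\hat Du_i)^TZ(Z+D)^{-1}Z(\hat Du_i).
\]
Both quadratic forms on the left lie in the disc $|y-1|\leq2\tau$, on which $y^q$ has second derivative $O(p^2)$. By~\eqref{eq:frame} we therefore have $D'=(1-\gamma)D+\gamma R(z)$, where
\begin{equation}\label{eq:z}
z_i=-q\kappa_i\,u_i^T\hat Du_i+e_i,\qquad \kappa_i=(u_i^TZ^{-1}u_i)^{q-1}=1+O(p\tau),\qquad |e_i|=O(p^2)\|\hat Du_i\|^2 .
\end{equation}
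Write this as $D'=\mathcal L(D)+\gamma R(e)$. The map $\mathcal L$ is linear and is not random.

\emph{Linear part.} Since $\gamma qp\leq1/32$, the self-adjoint map $(1-\gamma)\mathrm{Id}-\gamma q\Phi$ has spectrum in $[0,1-\gamma]$. By Lemma~\ref{lem:basic}(a,b), it differs from $\mathcal L$ by at most $\gamma qp\cdot O(p\tau)$ as an operator on the Frobenius norm. Hence $\|\mathcal L\|\leq1-\gamma+O(p\tau)$. Passing to the adjoint shows that $\alpha(\mathcal L(D))\leq\|\mathcal L\|\,\alpha(D)$.

\emph{Remainder.} We have $|e_i|=O(p^2\tau)\|\hat Du_i\|$, so Lemma~\ref{lem:basic}(a,b) gives $\gamma\|R(e)\|_F=O(p\tau)\|D\|_F$. Now let $\|Y\|_F\leq1$ and $y_i=|u_i^TYu_i|$. By Cauchy--Schwarz,
\[
|\langle Y,R(e)\rangle|^2\leq O(p^4)\Big(\sum_iv_i\|\hat Du_i\|^2\Big)\Big(\sum_iv_iy_i^2\|\hat Du_i\|^2\Big).
\]
The first sum is always $O(p\tau^2)$, and the second has expectation $O(p\beta(D)^2)$. Thus $\gamma\,\alpha(R(e))=O(p\tau)\beta(D)$.

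\emph{Matrix variance.} By~\eqref{eq:z}, $(\E|z_i|^2)^{1/2}\leq O(p)\alpha(D)+O(p^2\tau)\beta(D)$ for every $i$. Lemma~\ref{lem:basic}(a) gives $\beta(R(z))\leq p\max_i(\E|z_i|^2)^{1/2}$. Hence
\[
\beta(D')\leq(1-\gamma+O(p\tau))\,\beta(D)+O(1)\,\alpha(D).
\]

It remains to change frames. This maps $D'$ to $BD'B^T$ with $B=M_{t+1}^{-1/2}M_t^{1/2}$. Each of the three norms grows by at most $\|B\|^2\leq1/(1-\gamma)$, which cancels the factor $1-\gamma$ in the bounds above.
\end{proof}

From now on let $\tau=1/(16C_1^2pT^2)$. Call a complex symmetric $Z$ \emph{good at time $t$} if $\|\Gamma^{s-t}(Z)-M_s\|_{M_s}\leq\tau/2$ for all $t\leq s\leq T$.

\begin{lemma}[Many steps]\label{lem:many}
Let $Z$ be good at time $t$, and let $t\leq s\leq T$. The map
\[
f(D)=\Gamma^{s-t}(Z+D)-\Gamma^{s-t}(Z)
\]
is holomorphic on the ball $\|D\|_{M_t,F}\leq\tau/4$ of complex symmetric matrices, and there $\|f(D)\|_{M_s,F}\leq2\|D\|_{M_t,F}$. If $D$ is random and lies in this ball, then, in the respective frames,
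\[
\beta(f(D))=O(T)\,(\alpha(D)+\beta(D)).
\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:step} repeatedly, with $\theta=1/(16C_1T^2)$. Since $(1+\theta)^T\leq2$, the perturbation never exceeds $\tau/2$ in Frobenius norm, so each application is valid. In one step the quantity $\alpha+\beta/(C_1T)$ grows by a factor of at most $1+\theta+1/T+\theta C_1T\leq1+2/T$. It therefore grows by at most $e^2$ in total.
\end{proof}

\subsection{Sampling with complex weights}

\begin{lemma}\label{lem:complex}
For every $k\geq1$ there are $c_1,\dots,c_k\in\C$ with $|c_l|\leq2$ and $\sum_lc_l=1$ that have the following property. Let $X_1,\dots,X_k$ be independent copies of a bounded random vector $X$ in a finite-dimensional complex space. Then every homogeneous holomorphic polynomial of degree between $1$ and $k$ in $\Delta=\sum_lc_l(X_l-\E X)$ has expectation zero.
\end{lemma}
\begin{proof}
Define the $c_l$ by $\prod_l(1+c_lz)=\sum_{j=0}^kz^j/j!$. They are the roots of a monic polynomial with coefficients of modulus at most $1$, so $|c_l|\leq2$. Taking logarithms gives $\sum_l\log(1+c_lz)=z+O(z^{k+1})$. Thus $\sum_lc_l=1$, and $\sum_lc_l^m=0$ for $2\leq m\leq k$.

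Let $\ell$ be a complex linear form, and expand $\log\E e^{z\ell(X-\E X)}=\sum_{m\geq2}b_mz^m$ near $z=0$. By independence,
\[
\E e^{z\ell(\Delta)}=\exp\Big(\sum_{m\geq2}b_mz^m\sum_lc_l^m\Big)=1+O(z^{k+1}).
\]
So $\E\,\ell(\Delta)^m=0$ for $1\leq m\leq k$. The $m$-th powers of linear forms span the homogeneous polynomials of degree $m$.
\end{proof}

For a sufficiently small constant $c>0$, set
\[
\delta=\min\{\eps,\tau/2\},\qquad k=\lceil\log_2(2nT/\delta)\rceil,\qquad h=\frac{c\,\delta^2}{T^3k^2}.
\]
Note that $1/h=\tO(1/\eps^2)$.

\begin{algo}[Lewis matrix via complex sampling]\label{alg}
Set $Z_0=M_0$. For $t=0,\dots,T-1$ do the following.
\begin{enumerate}
\item Implicitly define $G_i=(a_i^TZ_t^{-1}a_i)^qa_ia_i^T$ and $\nu_i=|a_i^TZ_t^{-1}a_i|^{q+1}$. Call row $i$ \emph{heavy} if $\nu_i>h$, and \emph{light} otherwise.
\item Implicitly define $nk$ independent trials, indexed by $(j,l)\in[n]\times[k]$. A trial picks $i\in[n]$ uniformly. If $i$ is light, the trial succeeds with probability $\nu_i/h$, and then $X_{j,l}=(h/\nu_i)G_i$. In all other cases $X_{j,l}=0$.
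\item Use Grover search to find all heavy rows and all successful trials.
\item Set $Z_{t+1}=(1-\gamma)Z_t+\gamma\big(\sum_{i\text{ heavy}}G_i+\sum_{j,l}c_lX_{j,l}\big)$.
\end{enumerate}
Return the entrywise real part of $Z_T$.
\end{algo}

\begin{proof}[Proof of Theorem~\ref{thm:lewis}]
We analyze the process in which all searches succeed. Given $Z_t$, a trial has mean $\frac1n\sum_{i\text{ light}}G_i$. Hence
\[
Z_{t+1}=\Gamma(Z_t)+\sum_{j=1}^n\Delta_{t,j},\qquad \Delta_{t,j}=\gamma\sum_lc_l(X_{j,l}-\E X_{j,l}).
\]

\emph{Size of an increment.} Suppose that $\|Z_t-M_t\|_{M_t}\leq\tau/2$, and work in the frame of $M_t$. Then $\nu_i\leq2v_i$, and $G_i/\nu_i$ is $u_iu_i^T$ times a scalar of modulus at most $2$. A trial succeeds with row $i$ with probability at most $2v_i/(nh)$. By Lemmas~\ref{lem:basic}(b) and~\ref{lem:exact}, its outcome $X$ satisfies
\[
\|X\|_F\leq2h,\qquad \alpha(X)^2\leq8ph/n,\qquad\beta(X)^2\leq8ph/n .
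\]
Centering does not increase $\alpha$ or $\beta$. Using independence, $|c_l|\leq2$ and the value of $\gamma$, we obtain in the frame of $M_{t+1}$
\begin{equation}\label{eq:inc}
\|\Delta_{t,j}\|_F\leq kh\leq\tau/8,\qquad\alpha(\Delta_{t,j})^2\le kh/n,\qquad \beta(\Delta_{t,j})^2\leq kh/n .
\end{equation}

\emph{Forecasts.} Reveal the $nT$ increments in chronological order. At each moment, let the \emph{forecast} $F_s$ be the value that $Z_s$ would take if all unrevealed increments were zero. Thus, just after $\Delta_{t,j}$ is revealed, $F_s=Z_s$ for $s\leq t$, and
\[
F_s=\Gamma^{s-t-1}\Big(\Gamma(Z_t)+\sum_{j'\leq j}\Delta_{t,j'}\Big)\qquad\text{for }t<s\leq T.
\]
Initially $F_s=M_s$, and at the end $F_s=Z_s$. Stop the process as soon as $\|F_s-M_s\|_{M_s}>\delta$ for some $s$.

Condition on the history before $\Delta=\Delta_{t,j}$ is revealed, and suppose that the process has not stopped. Then~\eqref{eq:inc} holds and $F_{t+1}$ is good at time $t+1$. For $s>t$, the forecast $F_s$ changes by $f(\Delta)$, with $f$ as in Lemma~\ref{lem:many}. In the frame of $M_s$,
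\[
\|f(\Delta)\|\leq2kh,\qquad \beta(f(\Delta))^2=O(T^2kh/n).
\]
Expand $f=\sum_{m\geq1}f_m$ into homogeneous polynomials. The function $z\mapsto f(z\Delta)$ is holomorphic and has norm at most $1$ for $|z|\leq2$. Cauchy's estimate gives $\|f_m(\Delta)\|\leq2^{-m}$. By Lemma~\ref{lem:complex} the first $k$ terms have mean zero, so
\[
\|\E f(\Delta)\|\leq2^{-k}.
\]

\emph{Concentration.} For each $s$, the stopped process $F_s-M_s$ is therefore a martingale plus a drift of norm at most $nT2^{-k}\leq\delta/2$. The martingale has increments of norm at most $4kh$ and total variance $O(T^3kh)$. By~\eqref{eq:freedman} and a union bound over $s$, the probability of ever stopping is at most
\[
2dT\exp\big(-\Omega(\delta^2/(T^3kh))\big)=2dT\exp(-\Omega(k/c)).
\]
For small $c$ this is at most any desired inverse power of $n$. So with high probability $\|Z_T-M_T\|_{M_T}\leq\eps$. Taking the real part does not increase this error. By Lemma~\ref{lem:exact}, the output lies between $(1-\eps)^2M_*$ and $(1+\eps)^2M_*$.

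\emph{Complexity.} While the process has not stopped, $\sum_i\nu_i\leq2\sum_iv_i\leq2pd$. An iteration thus has at most $2pd/h$ heavy rows and, with high probability, $O(kpd/h)$ successful trials. Testing a row or a trial takes $O(1)$ row queries. By (T1), all $T$ iterations cost
\[
\tO\big(Tk\sqrt{npd/h}\big)=\tO(\sqrt{nd}/\eps)
\]
queries. We abort if this budget is exceeded or an operation is undefined.

Given $Z_t^{-1}$, testing a row or adding its outer product takes time $\tO(r^2)$. Each iteration needs one matrix inversion. Access to the random choices in the trials can be simulated with polylogarithmic overhead~\cite[Claim~1]{AdW}. This gives the time bound.
\end{proof}

\section{Approximating Hessians and gradients}

We now prove the upper bounds in Theorem~\ref{thm:main} and Table~\ref{tab}. We write $a_i^T$ for the rows of $A_x$. Reading the whole input costs $n$ queries, and the bound for the logarithmic barrier is in~\cite[Section~7.1]{AG}.

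For the Lewis weight Hessian, Theorem~\ref{thm:lewis} gives query access to approximate weights $v$. Applying (T2) to $\Diag(v)^{1/2}A_x$ then gives a $(1\pm\eps)$-spectral approximation of $\wt H(x)$, with $\tO(\sqrt{nd}/\eps)$ row queries in total.

\subsection{Summing vectors}

\begin{lemma}\label{lem:sum}
Given query access to $y_1,\dots,y_n\in\R^d$, a bound $L\geq\sum_i\|y_i\|$ and $0<\zeta\leq L$, we can estimate $\sum_iy_i$ to Euclidean error $\zeta$, with high probability, using $\tO(d+d^{1/4}\sqrt{nL/\zeta})$ queries.
\end{lemma}
\begin{proof}
Let $\lambda=\zeta/\sqrt d$. At most $L/\lambda$ vectors are longer than $\lambda$. We find and sum them with $\tO(\sqrt{nL/\lambda})$ queries. The remaining sum is the mean of $Y=ny_i\mathbf 1[\|y_i\|\leq\lambda]$ for uniform $i$, and $\E\|Y\|^2\leq n\lambda L$. By (T3) it costs $\tO(d+\sqrt{dn\lambda L}/\zeta)$ queries. Both costs are within the claimed bound.
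\end{proof}

\subsection{Lewis weight and volumetric barriers}

\begin{lemma}\label{lem:grad}
For $p\geq2$ and $0<\zeta\leq\sqrt d$, a $\zeta$-approximate gradient of $\psi_p$ can be computed, with high probability, using $\tO(\sqrt n\,d^{3/4}/\sqrt\zeta)$ row queries.
\end{lemma}
\begin{proof}
Let $\eps^2=c\zeta/(p^3\sqrt d)$ for a small constant $c$. Then $p\eps\leq\sqrt c$, and we can afford $\tO(\sqrt{nd}/\eps)$ queries. Use Theorem~\ref{thm:lewis} to find $M$ with $\|M_*-M\|_M\leq\eps$. The guarantee~\eqref{eq:task} is invariant under a known change of coordinates, so we work in the frame of $M$. There $M_*=I+X$ for an unknown $X$ with $\|X\|\leq\eps$.

\emph{Linearization.} Put $x_i=u_i^TXu_i$, so that $u_i^TM_*^{-1}u_i=1-x_i+O(\eps^2)$. Let $\bar G=\sum_iv_iu_iu_i^T$. By~\eqref{eq:frame} and $G(M_*)=M_*$, we have $\|\bar G-I\|=O(p\eps)$. Hence Lemma~\ref{lem:basic} applies with $\Lambda=2$, and $\sum_iv_i\leq2d$. Expanding the two equations that characterize $w$ and $M_*$ gives
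\begin{align}
w_i&=v_i\big(1-(q+1)x_i+O(p^2\eps^2)\big),\label{eq:lin1}\\
(\mathrm{Id}+q\Phi)(X)&=\bar G-I+E,\qquad\|E\|_F=O(p^2\eps^2\sqrt d).\label{eq:lin2}
\end{align}

Use (T2) to find $H$ with $\sum_iv_ia_ia_i^T\preceq H\preceq3\sum_iv_ia_ia_i^T$, and put $f_i=H^{-1/2}a_i$. Since $H\preceq6\wt H(x)$, it suffices to estimate $y=\sum_iw_if_i$ to Euclidean error $\zeta/3$ and multiply the result by $-H^{1/2}$. We have $\sum_iv_if_if_i^T\preceq I$, and hence
\begin{equation}\label{eq:proj}
\Big\|\sum_iv_iz_if_i\Big\|^2\leq\sum_iv_iz_i^2\qquad\text{for all }z\in\R^n.
\end{equation}
Define two linear maps from matrices, with the Frobenius norm, to $\R^d$:
\[
\Psi(Y)=\sum_iv_i(u_i^TYu_i)f_i,\qquad \mathcal K=(q+1)\,\Psi\,(\mathrm{Id}+q\Phi)^{-1}.
\]
By~\eqref{eq:proj} and Lemma~\ref{lem:basic}, $\|\Psi\|\leq\sqrt2$ and $\|\mathcal K\|\leq p$. Combining \eqref{eq:lin1}--\eqref{eq:proj},
\begin{equation}\label{eq:corrected}
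\Big\|y-\sum_iv_if_i+\mathcal K(\bar G-I)\Big\|=O(p^3\eps^2\sqrt d).
\end{equation}

\emph{Approximating $\mathcal K$.} Let $\xi_i=\sqrt{v_i}\,(u_i\otimes u_i,\ f_i)\in\R^{d^2+d}$ and $\Xi=\sum_i\xi_i\xi_i^T$. The diagonal blocks of $\Xi$ are $\Phi$ and $\sum_iv_if_if_i^T$, and its off-diagonal block is $\Psi$. So $\|\Xi\|\leq3$ and $\Tr\Xi\leq3d$.

Keep each $i$ independently with probability $\pi_i=\min\{1,C\|\xi_i\|^2\log(n)/\eps^2\}$, and let $\wt\Xi$ be the sum of $\xi_i\xi_i^T/\pi_i$ over the kept indices. By (T1) this costs $\tO(\sqrt{nd}/\eps)$ queries. The centered summands have norm at most $\eps^2/(C\log n)$, and their total variance is at most $3\eps^2/(C\log n)$. For a large constant $C$, inequality~\eqref{eq:freedman} gives $\|\wt\Xi-\Xi\|\leq\eps$ with high probability.

Define $\wt{\mathcal K}$ from the blocks $\wt\Phi$ and $\wt\Psi$ of $\wt\Xi$. As $\wt\Phi$ is positive semidefinite, the resolvent identity gives $\|\wt{\mathcal K}-\mathcal K\|=O(p^2\eps)$. Since $\|\bar G-I\|_F=O(p\eps\sqrt d)$, the bound~\eqref{eq:corrected} still holds with $\wt{\mathcal K}$ in place of $\mathcal K$.

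\emph{Summation.} For small $c$ we conclude that
\[
\Big\|y-\wt{\mathcal K}(I)-\sum_iy_i\Big\|\leq\zeta/6,\qquad\text{where }y_i=v_i\big(f_i-\wt{\mathcal K}(u_iu_i^T)\big).
\]
The vector $\wt{\mathcal K}(I)$ is known, and $y_i$ can be computed from row $i$. By Cauchy--Schwarz,
\[
\sum_i\|y_i\|\leq\Big(\sum_iv_i\Big)^{1/2}\Big(\sum_iv_i\|f_i\|^2\Big)^{1/2}+\|\wt{\mathcal K}\|\sum_iv_i=O(pd).
\]
Lemma~\ref{lem:sum} estimates $\sum_iy_i$ to error $\zeta/6$ with $\tO(\sqrt n\,d^{3/4}/\sqrt\zeta)$ queries. The additive term $d$ is absorbed because $\zeta\leq\sqrt d$ and $d\leq n$.
\end{proof}

\subsection{Hybrid barrier}

Here $\wt H(x)$ dominates both the matrix $\wt H$ of $\psi_2$ and $\rho A_x^TA_x$. We may therefore estimate the two parts of the gradient separately, each in its own norm. Lemma~\ref{lem:grad} handles $\psi_2$. For the part $\rho F$, compute $H$ with $A_x^TA_x\preceq H\preceq3A_x^TA_x$. It suffices to estimate the sum of the vectors $y_i=\sqrt\rho\,H^{-1/2}a_i$ to error $\zeta/4$. Since $\sum_i\|y_i\|\leq\sqrt{\rho nd}\leq d$, Lemma~\ref{lem:sum} gives the same query bound.

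\section{Lower bounds}

\subsection{Recovering hidden majorities}

Let $K=2m+1\geq3$ and $N\geq2$. An instance of \emph{hidden majorities} has $d$ blocks. Each block has $K$ groups, and each group has $N$ cells. Exactly one cell per group contains a sign $\pm1$, and the others contain $0$. The signs in block $j$ are promised to sum to some $s_j\in\{\pm1\}$.

\begin{lemma}\label{lem:adv}
Any quantum algorithm that, with probability at least $2/3$, outputs a string agreeing with $s$ in at least $9d/10$ positions makes $\Omega(dK\sqrt N)$ queries to the cells.
\end{lemma}
\begin{proof}
Join two instances by an edge if they differ in exactly one group, and in that group the nonzero entry has both a different position and the opposite sign. By the promise, an edge in block $j$ flips one of the $m+1$ majority signs, and so it flips $s_j$. Every instance has $(m+1)(N-1)$ edges in each block.

Let $(X,Y)$ be a uniformly random ordered edge, and let $j$ be its block. Then $j$ is uniform given $X$, and also given $Y$. Put $W_t=\E|\langle\phi_X^t|\phi_Y^t\rangle|$, where $\phi_X^t$ is the state after $t$ queries to $X$. We have $W_0=1$.

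On average, the $j$-th output equals $s_j(X)$ with probability at least $\frac23\cdot\frac9{10}=\frac35$ on input $X$, and at most $\frac25$ on input $Y$. The final states thus have average trace distance at least $1/5$. By concavity, the final value of $W_t$ is at most $\sqrt{24/25}\leq49/50$.

Let $\eta_{X,i}$ be the norm of the part of $\phi_X^t$ that queries cell $i$ next. A query changes the inner product by at most $2\sum_{i:X_i\neq Y_i}\eta_{X,i}\eta_{Y,i}$. There are two such cells. Let $i$ be the one that is nonzero in $X$. Given $X$, it is uniform over $d(m+1)$ cells. Given $Y$, it is uniform over $d(m+1)(N-1)$ cells. By symmetry between the two cells and Cauchy--Schwarz,
\[
W_t-W_{t+1}\leq4\,\E[\eta_{X,i}\eta_{Y,i}]\leq\frac4{d(m+1)\sqrt{N-1}} .\qedhere
\]
\end{proof}

\subsection{Gradient lower bounds}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
Take an odd $K$ with $3\leq K\leq n/(2d)$, and let $N=\lfloor n/(dK)\rfloor$. Encode a cell of block $j$ with content $z$ as the constraint $zx_j\geq-1$. Pad to $n$ constraints with $0\geq-1$. A row query is then equivalent to a cell query. The feasible region is always $[-1,1]^d$, and we take $x=0$.

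By symmetry within a block, every nonzero row has Lewis weight $1/K$, for every $p$. So all nonzero rows have the same weight $\mu_i=\bar\mu$. It equals $1$, $1/K$ and $1/K+\rho$ for the logarithmic, Lewis weight and hybrid barriers respectively. Hence
\[
g(0)=-\bar\mu s,\qquad\wt H(0)=\bar\mu KI .
\]
Given a $\zeta$-approximate gradient $\tilde g$, guess that $s_j$ is the sign of $-\tilde g_j$. Each wrong guess contributes at least $\bar\mu/K$ to the squared error. The number of wrong guesses is therefore at most
\begin{equation}\label{eq:wrong}
\zeta^2K/\bar\mu .
\end{equation}
This is at most $d/10$ provided that $K\leq d/(10\zeta^2)$ for the logarithmic barrier, or $K\leq\sqrt{d/10}/\zeta$ for the other barriers. Choose the largest odd $K\leq n/(2d)$ that satisfies the relevant condition. The assumptions on $n$ and $\zeta$ ensure that $K\geq3$. Lemma~\ref{lem:adv} gives the lower bound $\Omega(dK\sqrt N)=\Omega(\sqrt{ndK})$, as claimed.
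\end{proof}

The \emph{center} of a barrier is its minimizer, which is where the central path starts. Recall that $p=0$ for the logarithmic barrier and $p=2$ for the hybrid barrier.

\begin{proposition}\label{prop:center}
Let $n$ and $\zeta$ be as in Theorem~\ref{thm:main}. Its lower bounds also hold for finding a point within distance $\zeta/(2p+2)$ of the center, in the Hessian norm at the center. This is so even if the feasible region is promised to be $[-1,1]^d$.
\end{proposition}
\begin{proof}
On the instances above, each barrier has the form $\sum_j\varphi(s_jx_j)$ with $\varphi$ strictly convex. For the logarithmic barrier, $\varphi(t)=-(m+1)\log(1+t)-m\log(1-t)$ has minimizer $1/K$. For the Lewis weight barrier,
\[
\varphi(t)=\tfrac1p\log\big((m+1)(1+t)^{-p}+m(1-t)^{-p}\big)
\]
has minimizer $\tanh\big(\artanh(1/K)/(p+1)\big)$. The hybrid minimizer lies between those of its two parts. By concavity of $\tanh$, in every case the center is $t_*s$ with $t_*\geq1/((p+1)K)$.

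At the center all slacks are at most $2$, and the weights of the nonzero rows in a block still sum to $\bar\mu K$. So the Hessian is at least $(\bar\mu K/4)I$. A coordinate with the wrong sign thus contributes at least $\bar\mu/((2p+2)^2K)$ to the squared distance. The number of wrong signs is again bounded by~\eqref{eq:wrong}.
\end{proof}

\subsection{Universal barrier}

The universal barrier~\cite{NN} of a polytope $\mathcal P$ is $U(x)=\log\vol((\mathcal P-x)^\circ)$, where $\circ$ denotes the polar body.

\begin{proposition}\label{prop:universal}
For large $d$ and $n\geq d^{3/2}$, estimating $\nabla U(0)$ to error $1$ in the $\nabla^2U(0)^{-1}$-norm takes $\Omega(\sqrt n\,d^{3/4}/\polylog d)$ quantum row queries. This holds even if the nonzero rows define distinct facets.
\end{proposition}
\begin{proof}
Let $\ell$ be the largest integer with $16\ell^2(\ell+2)^24^\ell\leq\lfloor d/\ell\rfloor/10$. Put $d'=\lfloor d/\ell\rfloor$ and $K=2^{\ell-1}-1=\sqrt d/\polylog d$. Fix distinct vectors $z_1,\dots,z_K\in\{\pm1\}^\ell$ with first coordinate $1$.

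Start from the $2d$ constraints of $[-1,1]^d$, and form $d'$ disjoint blocks $x^{(j)}$ of $\ell$ coordinates. Take an instance of hidden majorities with $d'$ blocks and $N=\lfloor(n-2d)/(d'K)\rfloor\geq2$. Encode a cell with content $e$ in group $i$ of block $j$ as $e\,z_i^Tx^{(j)}\leq\ell-\frac12$, and pad with zero rows. In each block this cuts $K$ disjoint corners off the cube.

The universal barrier of a product is the sum of those of the factors, up to an additive constant. For an $\ell$-dimensional factor $\mathcal P$,
\[
\vol((\mathcal P-x)^\circ)=\int_{\mathcal P^\circ}(1-x^Ty)^{-\ell-1}\,dy .
\]
So for $y$ uniform in $\mathcal P^\circ$, the gradient at $0$ is $(\ell+1)\E y$, and the Hessian is at most $(\ell+2)^2\E[yy^T]$. Our polars lie in the unit ball. The coordinates outside the blocks are one-dimensional factors, so $\nabla^2U(0)\preceq(\ell+2)^2I$.

The polar of a block is the cross-polytope with one pyramid added for each removed corner $z$. This pyramid has apex $z/(\ell-\frac12)$, and its base is the facet $z^Ty=1$. Relative to the cross-polytope its volume is $\kappa=2^{-\ell}/(2\ell-1)$. The first coordinate of its centroid is $\pm(1+\frac2{2\ell-1})/(\ell+1)$, with the sign of the first coordinate of $z$. The first coordinate of the gradient in block $j$ is therefore
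\[
s_j\cdot\frac{\kappa}{1+K\kappa}\Big(1+\frac2{2\ell-1}\Big),
\]
which has absolute value at least $2^{-\ell}/(4\ell)$.

An estimate as in the statement has Euclidean error at most $\ell+2$. It thus gets at most $16\ell^2(\ell+2)^24^\ell\leq d'/10$ of the signs $s_j$ wrong. Lemma~\ref{lem:adv} gives the lower bound $\Omega(\sqrt{nd'K})$.
\end{proof}

\subsection{Lewis weights and Hessians}

The last row of Table~\ref{tab} follows by adapting the search reduction of~\cite[Section~8.1]{AG}.

\begin{proposition}
Let $n\geq2d$ and $p\geq2$. Approximating any of the following within a factor $2$ takes $\Omega(\sqrt{nd})$ quantum row queries: the Lewis matrix, the matrix $A^TWA$, or the Lewis weights of $d$ specified rows.
\end{proposition}
\begin{proof}
Block $j$ consists of a fixed row $e_j^T$ and $\lfloor n/d\rfloor-1$ further rows. These are all zero, except possibly for one row $4e_j^T$. If that row is absent, the $j$-th diagonal entries of $M_*$ and $A^TWA$ equal $1$, and so does the weight of the fixed row. If it is present, both entries are at least $8$ and the weight is at most $1/16$. Each approximation therefore determines $d$ independent ORs of $\lfloor n/d\rfloor-1$ bits, each with at most one nonzero bit. This takes $\Omega(\sqrt{nd})$ queries by the direct product theorem~\cite{LR}.
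\end{proof}

\end{document}
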